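\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\Gf}{\mathcal{G}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\epsP}{\eps_{\rm P}}
\newcommand{\epsLC}{\eps_{\rm LC}}
\newcommand{\epsOV}{\eps_{\rm OV}}

\title{Learning curves for Gaussian process regression:\\
Attainable posterior covariances and optimal bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the spectrum $\Lambda$ of the covariance function implies
about the posterior covariance $G$ of Gaussian process regression,
averaged over training inputs. For a finite spectrum, noise variance
$\sigma^2$ and a Poisson number of examples with mean $n$, write
$G=(\Lambda^{-1}+nW/\sigma^2)^{-1}$. We prove that
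\[
0\preceq W\prec I,\qquad \tr[(I-G\Lambda^{-1})(I-W)^{-1}]\le n
\]
for all eigenfunctions and input distributions. Conversely, every such
$W$, whether or not it commutes with $\Lambda$, is realized up to factors
$1\pm\delta$ in $G$ and $n$ and an exponentially small multiple of
$\Lambda$, with constants depending only on $\delta$. The key step turns
the mean-field equation of Malzahn and Opper into an exact matrix
inequality. To the same accuracy we obtain the optimal lower bound on the
generalization error for every test distribution. For equal test and
training distributions this answers a question of Sollich and Halees.
For infinite spectra with doubling tail sums, such as power laws, and
noise no larger than the prior variance, the bound is asymptotically
attained even by covariance functions of constant prior variance. Finally,
we find the exact minimax constant of the most favourable random design
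for Sobolev ellipsoids of smoothness $\alpha$ when
$\sigma^2\propto n^{-2\alpha}$.
\end{abstract}

\section{Introduction: Gaussian processes and their spectra}

A learning curve records how the average error of a predictor falls with
the number $n$ of training examples. For Gaussian process (GP) regression,
most approximations and bounds for this curve are written in terms of the
eigenvalues of the covariance function. \citet{SH}, referred to as SH
below, asked how far such a description can go. They showed that the
spectrum alone gives no nontrivial upper bound. They left open whether it
gives a tight lower bound, and proposed a candidate.

We treat this as a special case of a larger question: given the spectrum,
which \emph{average posterior covariance matrices} can occur? This matrix
determines the average error bar at every input, the error in every linear
functional of the target, and the generalization error under every test
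distribution. Section~\ref{sec:constraints} derives a constraint on it,
and Section~\ref{sec:bounds} extracts bounds on learning curves.
Section~\ref{sec:attain} shows that, up to small corrections in the matrix
and in $n$, there is no other constraint. Section~\ref{sec:limits} draws
the consequences for the question of SH and for its minimax counterpart.

A \emph{scenario} consists of an input distribution, with averages written
$\langle\cdot\rangle_x$, real functions $\phi_i$ obeying
$\langle\phi_i\phi_j\rangle_x=\delta_{ij}$, and a summable spectrum
$\lambda_1\ge\lambda_2\ge\dots>0$. The target is $\sum_i\theta_i\phi_i(x)$
with independent $\theta_i\sim\mathcal N(0,\lambda_i)$, so the covariance
function is $C(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x')$. As in SH, the
covariance function is called \emph{uniform} if $C(x,x)$ is constant. A
data set $D$ contains values of the target at independent random inputs
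$x_l$, corrupted by independent Gaussian noise of variance $\sigma^2>0$.
The learner uses the correct prior. The learning curve $\eps(n)$ is the
sum of the posterior variances of the $\theta_i$, averaged over data sets
of size $n$.

The matrix results are stated for a finite number $N$ of eigenvalues. No
constant depends on $N$, and infinite spectra will be reached by
truncation. With $\Lambda=\operatorname{diag}(\lambda_i)$ and
$\psi=(\phi_1,\dots,\phi_N)\T$, the posterior covariance of the
coefficients and the posterior variance at $x$ are
\[
\Gf=\Big(\Lambda^{-1}+\sigma^{-2}\sum_l\psi(x_l)\psi(x_l)\T\Big)^{-1},
\qquad \eps(x,D)=\psi(x)\T\Gf\psi(x).
\]
We write $\E$ for the data set average and $G=\E\Gf$. The generalization
error under a test distribution for which $\psi$ has second moment matrix
$\Omega$ is $\tr\Omega G$. Testing on the training distribution
corresponds to $\Omega=I$.

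Formulas are simplest when the number of examples is Poisson with mean
$n$. This is the default meaning of $G$, and we denote the corresponding
learning curve by $\epsP(n)$. Additional data never increase posterior
variances, so the Chernoff bound gives
\begin{equation}\label{depoisson}
\eps(n)\ge\epsP((1+\delta)n)-e^{-cn}\tr\Lambda
\end{equation}
with $c>0$ depending only on $\delta>0$. Throughout, $s=n/\sigma^2$, and
$X\preceq Y$ means that $Y-X$ is positive semi-definite.

\section{Constraints on the average posterior covariance}
\label{sec:constraints}

The variational approximation of \citet{MO} leads to the equation
\begin{equation}\label{MOeq}
G^{-1}\approx\Lambda^{-1}+n\left\langle
\frac{\psi(x)\psi(x)\T}{\sigma^2+\E\,\eps(x,D)}\right\rangle_x .
\end{equation}
When $\E\,\eps(x,D)$ is constant in $x$, this becomes the LC approximation
of \citet{S99} and SH,
$\epsLC=\sum_i[\lambda_i^{-1}+n/(\sigma^2+\epsLC)]^{-1}$. In discussing a
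related formula for the empirical error, SH found it useful to move the
data set average outside the fraction. We show that the same move makes
(\ref{MOeq}) a matrix inequality, valid in every scenario.

For a symmetric matrix $W\succeq0$ put $G_W=(\Lambda^{-1}+sW)^{-1}$. Call
$W$ \emph{admissible} at $n$ if
\begin{equation}\label{adm}
0\preceq W\prec I,\qquad s\,\tr[G_WW(I-W)^{-1}]\le n .
\end{equation}
Since $sG_WW=I-G_W\Lambda^{-1}$, this is the condition in the abstract.
One can read $W$ as the efficiency with which the data are used in each
direction. Then (\ref{adm}) says that learning one degree of freedom with
efficiency $w$ costs $1/(1-w)$ examples.

\begin{theorem}\label{thm:main}
In every scenario with a finite spectrum, and for a Poisson number of
examples with mean $n>0$,
\begin{equation}\label{loewner}
G^{-1}\preceq\Lambda^{-1}+n\left\langle\E\,
\frac{\psi(x)\psi(x)\T}{\sigma^2+\eps(x,D)}\right\rangle_x .
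\end{equation}
Moreover, $G=G_W$ for a matrix $W$ that is admissible at $n$.
\end{theorem}

\begin{proof}
Put $A=\Lambda^{-1}$ and $u_x=\psi(x)/\sigma$, and write $\int$ for
$n\langle\cdot\rangle_x$, so that $\int u_xu_x\T=sI$. The following
quantities depend on $D$:
\[
S=\sum_l u_{x_l}u_{x_l}\T,\quad g_{xy}=u_x\T\Gf u_y,\quad
w_x=\frac1{1+g_{xx}},\quad M=A+\int w_xu_xu_x\T .
\]
The right hand side of (\ref{loewner}) is $\E M$. We use the Mecke formula
for Poisson samples \citep[Ch.~4]{LP}, which states that
$\E\sum_lF(x_l,D)=\int\E F(x,D+x)$ and
$\E\sum_{l\ne m}F(x_l,x_m,D)=\iint\E F(x,y,D+x+y)$ for integrable $F$.

\emph{Adding one example.} The Woodbury formula gives
$\Gf_{D+x}u_x=w_x\Gf u_x$. Since $\Gf S=I-\Gf A$, it follows that
\begin{equation}\label{one}
L:=I-GA=\int\E[w_x\Gf]\,u_xu_x\T,\qquad\text{that is,}\qquad
\E[\Gf M]=I .
\end{equation}

\emph{Adding two examples.} Let $r_x=w_x^{1/2}\Gf^{1/2}u_x$ and
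$\rho_{xy}=r_x\T r_y$. Then $|r_x|^2=1-w_x<1$. The rank two Woodbury
formula gives
\begin{equation}\label{series}
u_x\T\Gf_{D+x+y}u_y
=\frac{g_{xy}}{(1+g_{xx})(1+g_{yy})-g_{xy}^2}
=\sqrt{w_xw_y}\,(\rho_{xy}+\rho_{xy}^3+\rho_{xy}^5+\cdots).
\end{equation}
All terms have the same sign. Their sum is an entry of a matrix lying
between $0$ and $I$, so it is at most $1$ in modulus. We may therefore
integrate term by term against $u_xu_y\T$. Every term yields a positive
semi-definite matrix, because for any vector $a$
\[
\iint\sqrt{w_xw_y}\,\rho_{xy}^k\,(a\T u_x)(a\T u_y)
=\Big|\int\sqrt{w_x}\,(a\T u_x)\,r_x^{\otimes k}\Big|^2 .
\]
The first term yields $(M-A)\Gf(M-A)$. Let $\Xi\succeq0$ be the data set
average of the sum of the others.

Now average the identity
\[
S-A+A\Gf A=S\Gf S=\sum_{l,m}(u_{x_l}\T\Gf u_{x_m})\,u_{x_l}u_{x_m}\T .
\]
The left hand side gives $sI-A+AGA$. The terms with $l=m$ give
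$\int\E(1-w_x)u_xu_x\T=sI+A-\E M$. By (\ref{series}) and (\ref{one}), the
terms with $l\ne m$ give $\E[M\Gf M]-2A+AGA+\Xi$. Hence
$\E M=\E[M\Gf M]+\Xi$. Using (\ref{one}) once more,
\[
\E M-G^{-1}=\E\big[(M-G^{-1})\Gf(M-G^{-1})\big]+\Xi\succeq0 .
\]
This proves (\ref{loewner}).

\emph{Admissibility.} Define $W$ by $G^{-1}=A+sW$ and put
$\bar w_x=\E w_x$. From $G\preceq\Lambda$ and (\ref{loewner}),
\begin{equation}\label{Wlocal}
0\preceq sW\preceq\int\bar w_xu_xu_x\T\prec sI .
\end{equation}
The last inequality is strict because $\bar w_x<1$ whenever $u_x\ne0$.
Let $\beta$ be any symmetric matrix and $q_x=u_x\T\beta G\beta u_x$. We
claim that
\begin{align}
\tr L&=\int(1-\bar w_x),\label{sumrule}\\
2\tr L\beta&\le\int[\bar w_x+(1-\bar w_x)q_x],\label{cross}\\
s\tr(\beta G\beta W)&\le\int\bar w_xq_x .\label{quad}
\end{align}
Equation (\ref{sumrule}) is the trace of (\ref{one}), and (\ref{quad})
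follows from (\ref{Wlocal}). For (\ref{cross}), note that
$\tr L\beta=\int\E[w_xu_x\T\beta\Gf u_x]$. By the Cauchy--Schwarz and
Jensen inequalities the square of the integrand is at most
\[
q_x\,\E[w_x^2g_{xx}]=q_x\,\E[w_x(1-w_x)]\le\bar w_x\cdot(1-\bar w_x)q_x ,
\]
and $2\sqrt{ab}\le a+b$ gives the claim. Adding
(\ref{sumrule})--(\ref{quad}) and using $L=sGW$, we obtain
\begin{equation}\label{beta}
s\tr[(I+\beta)G(I+\beta)W]\le n+s\tr G\beta^2 .
\end{equation}
The choice $\beta=W(I-W)^{-1}$ turns this into (\ref{adm}).
\end{proof}

The higher powers in (\ref{series}) involve the higher moments of the
eigenfunctions that obstruct a perturbative improvement of the LC
approximation in SH. The proof needs only the sign of their contribution.

\section{Bounds on learning curves and comparison with earlier work}
\label{sec:bounds}

For an arbitrary test distribution, Theorem~\ref{thm:main} gives
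\begin{equation}\label{shift}
\tr\Omega G\ge\inf\{\tr\Omega G_W:\ W\text{ admissible at }n\}.
\end{equation}
Keeping only the condition $W\preceq I$ leaves $G\succeq G_I$, whose trace
is the bound $\epsOV=\tr G_I$ of \citet{OV}. An explicit improvement
follows at once. With $X=I-W$ we have $G_W-G_I\succeq sG_IXG_I$, and
(\ref{adm}) implies $\tr G_IX^{-1}\le\sigma^2+\epsOV$. Apply the
Cauchy--Schwarz inequality for the trace norm $\|\cdot\|_1$ to the product
of $\Omega^{1/2}G_IX^{1/2}$ and $X^{-1/2}G_I^{1/2}$. The result is
\[
\tr\Omega G\ge\tr\Omega G_I+
\frac{s}{\sigma^2+\epsOV}\,\big\|\Omega^{1/2}G_I^{3/2}\big\|_1^2 .
\]

For $\Omega=I$ the problem reduces to diagonal $W$. Consider first a
single mode. As $w$ runs over $[0,1)$, the relations
\begin{equation}\label{fdef}
f=\frac{\lambda}{1+sw\lambda},\qquad m=\frac{swf}{1-w}
\end{equation}
define the error $f=f(\lambda,m,s)$ as a decreasing function of the cost
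$m\in[0,\infty)$. Since $1-f/\lambda=swf$, we have
\begin{equation}\label{legendre}
m=\max_{\beta\in\mathbb R}\,[(1+\beta)^2(1-f/\lambda)-\beta^2sf],
\end{equation}
with the maximum at $\beta=w/(1-w)$. Thus $m$ is convex and decreasing in
$f$, and hence $f$ is convex in $m$. Define
\begin{equation}\label{star}
\eps_*(n)=\inf\Big\{\sum_if(\lambda_i,m_i,n/\sigma^2):\
m_i\ge0,\ \sum_im_i\le n\Big\}.
\end{equation}
Then for every scenario, with finite or infinite spectrum,
\begin{equation}\label{lower}
\epsP(n)\ge\eps_*(n).
\end{equation}
To see this for finite $N$, take $b=I+\beta$ diagonal in (\ref{beta}).
With $Y=G^{-1/2}bG^{1/2}$ we have
$\tr(bGbG^{-1})=\tr YY\T\ge\tr Y^2=\tr b^2$. As $sW=G^{-1}-A$, this gives
\[
\sum_i[(1+\beta_i)^2(1-G_{ii}/\lambda_i)-\beta_i^2sG_{ii}]\le n .
\]
Because $G_I\prec G\preceq\Lambda$, each $G_{ii}$ equals
$f(\lambda_i,m_i,s)$ for some $m_i\ge0$, and (\ref{legendre}) shows that
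$\sum_im_i\le n$. For an infinite spectrum, revealing all $\theta_i$ with
$i>N$ can only lower the error and leaves a finite scenario. Hence
$\epsP(n)\ge\eps_*(n)-T(N)$, where $T(N)=\sum_{i>N}\lambda_i\to0$.

The bound can be computed by a one-dimensional search. By
(\ref{legendre}), the minimum of $f+\kappa m$ is $\lambda$ if
$\lambda\le\kappa$. Otherwise it is $\kappa b^2$, where $b>1$ solves
$b^2/\lambda+s(b-1)^2=1/\kappa$. Convex duality then gives
\[
\eps_*(n)=\sup_{\kappa>0}\Big[\sum_{\lambda_i\le\kappa}\lambda_i
+\kappa\sum_{\lambda_i>\kappa}b_i^2-n\kappa\Big].
\]

The classical bounds each retain one part of (\ref{fdef}). From $w<1$ we
get $\eps_*\ge\epsOV$. From $f\ge\lambda(1-m)_+$ we get
$\eps_*(n)\ge T(\lceil n\rceil)$, the bound of \citet{MW}. Its extension
to noisy data by \citet{Pl} concerns single data sets, and so does not
account for the randomness of the inputs. Dropping $(I-W)^{-1}$ from
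(\ref{adm}) leaves $\tr L\le n$, the conservation law of \citet{Simon}.
The closest predecessor is \citet{Mou}, who used a leave-one-out argument
of the type (\ref{sumrule}) to prove the distribution-free bound
$\sigma^2N/(n-N+1)$ for least squares. His thesis \citep{MouT} treats
isotropic Gaussian priors, so (\ref{lower}) for a flat spectrum is
essentially his. For general spectra, \citet{CM} and \citet{MS} justify
LC-type formulas under concentration assumptions on the eigenfunctions,
which we do not make.

The LC approximation corresponds to $W=w_0I$ with
$w_0=\sigma^2/(\sigma^2+\epsLC)$, which gives equality in (\ref{adm}).
Therefore $\eps_*\le\epsLC$. For a stationary covariance function on a
torus with uniform inputs, (\ref{loewner}) says more. Put
$\ell_i(w)=sw\lambda_i/(1+sw\lambda_i)$. We claim that in such a scenario
\begin{equation}\label{stationary}
\epsP\ge\epsLC-\sum_i(\kappa-\lambda_i)_+\,\ell_i(w_0),\qquad
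\kappa=\sigma^{-2}\sum_i(\lambda_i^{-1}+sw_0)^{-2}.
\end{equation}
In particular, LC is then a true lower bound on $\epsP$ if no eigenvalue
lies below $\kappa$.

To prove the claim for finite $N$, note that $\bar w_x=w$ is constant by
translation invariance. By (\ref{Wlocal}) and (\ref{sumrule}),
$0\le L_{ii}\le\ell_i(w)$ and $\sum_iL_{ii}=n(1-w)$. Since
$\sum_i\ell_i(w_0)=n(1-w_0)$, this forces $w\ge w_0$. Furthermore
\[
\epsP=\tr\Lambda-\sum_i\lambda_iL_{ii}\ge
\tr\Lambda-\sum_i(\lambda_i-\kappa)_+\ell_i(w)-\kappa n(1-w).
\]
For $w\ge w_0$ we have $\sum_i\lambda_i\ell_i'(w)\le\kappa n$, so the right
hand side is smallest at $w_0$, where it equals the bound in
(\ref{stationary}). Infinite spectra follow by truncating the Fourier
series of $C$ and using dominated convergence.

\section{Attaining the constraints}
\label{sec:attain}

We now show that admissibility is also sufficient.

\begin{theorem}\label{thm:converse}
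For each $\delta\in(0,1)$ there are $c,K>0$, depending only on $\delta$,
with the following property. Let $\Lambda$ be a finite spectrum, let
$\sigma^2>0$, and let $W$ be admissible at $n$. Then there is a scenario
with spectrum $\Lambda$ whose average posterior covariance $G'$ for
$n'=(1+\delta)n$ examples obeys
\[
(1-\delta)G_W-Ke^{-cn}\Lambda\ \preceq\ G'\ \preceq\
(1+\delta)G_W+Ke^{-cn}\Lambda .
\]
The number of examples may be Poisson with mean $n'$, or exactly $n'$ if
this is an integer.
\end{theorem}

The scenario has the linear covariance function $C(x,x')=x\T\Lambda x'$ on
$\mathbb R^N$, so that $\psi(x)=x$. Its input distribution is a Gaussian
mixture, each component of which observes one band of the spectrum of $W$.
Allocating measurements to bands is a familiar device in compressed
sensing; see \citet{GD}, who optimize the allocation for a block diagonal
design. Here the bands need not be independent under the prior.

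Let $B=\lceil10/\delta\rceil$, $\tau=1/B$ and $\omega_b=(b-\frac12)\tau$
for $b=1,\dots,B$. Assign each eigenvalue $w$ of $W$ to a band $b$ with
$(1-\tau)w\le\omega_b\le(1-\tau)w+\tau$. Then
\begin{equation}\label{round}
\omega_b\ge(1-\tau)w,\qquad 1-\omega_b\ge(1-\tau)(1-w).
\end{equation}
Let $W=\sum_bW_b$ be the corresponding spectral decomposition, and set
\[
d_b=s\tr G_WW_b,\qquad n_b=\frac{d_b}{1-\omega_b}+\tau^2n,\qquad
t_b=n_b-d_b .
\]
By (\ref{adm}) and (\ref{round}),
\begin{equation}\label{sizes}
\sum_bn_b\le\frac n{1-\tau}+\tau n\le n'-\frac{\delta n}2,\qquad
t_b\ge\omega_bn_b\ge\frac{\tau n_b}2 .
\end{equation}
With probability $n_b/n'$, draw $x$ from $\mathcal N(0,nW_b/t_b)$. These
components contribute
\[
\Sigma=\frac n{n'}\sum_b\frac{n_b}{t_b}W_b\preceq
\frac{I}{(1+\delta)(1-\tau)}\preceq I
\]
to the second moment of $x$. With probability $p_0=\delta e^{-n}/4$, draw
a \emph{rare} input from $\mathcal N(0,(I-\Sigma)/p_0)$. With the
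remaining probability, which is non-negative by (\ref{sizes}), put $x=0$.
Now $\langle xx\T\rangle_x=I$, so the spectrum is exactly $\Lambda$.
Appendix~\ref{app:gordon} analyses this scenario and completes the proof.

Further eigenvalues $\lambda_i$, $i>N$, can be appended. Let their
eigenfunctions be independent $\mathcal N(0,1/p_0)$ variables on rare
inputs and zero elsewhere. On data sets without rare inputs this adds
exactly $T(N)$ to the error.

\section{How good can lower bounds be?}
\label{sec:limits}

For the linear covariance function every $\Omega\succeq0$ arises from some
test distribution. Theorem~\ref{thm:converse} therefore shows that, to the
accuracy stated there, (\ref{shift}) is the best bound that depends only
on $\Lambda$, $\Omega$, $\sigma^2$ and $n$.

We return to the setting of SH, with $\Omega=I$ and exactly $n$ examples.
Let $\eps_{\min}(n)$ be the infimum of $\eps(n)$ over all scenarios with a
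given spectrum. In our construction $C(x,x)$ varies strongly with $x$, and
one might expect a better bound for uniform covariance functions. Let
$\eps_{\rm unif}(n)$ be the infimum over those.

\begin{theorem}\label{thm:tight}
(a) For every summable spectrum, $\sigma^2>0$ and $\delta\in(0,1)$,
\[
\eps_*((1+\delta)n)-Ke^{-cn}\tr\Lambda\le\eps_{\min}(n)\le
(1+\delta)\,\eps_*\Big(\frac n{1+\delta}\Big)+Ke^{-cn}\tr\Lambda,
\]
where $c,K>0$ depend only on $\delta$.

(b) Fix an infinite spectrum with doubling tail sums, meaning that
$\sup_kT(k)/T(2k)<\infty$. Then $\eps_{\min}(n)/\eps_*(n)\to1$ and
$\eps_{\rm unif}(n)/\eps_*(n)\to1$ as $n\to\infty$, uniformly in
$0<\sigma^2\le\tr\Lambda$.
\end{theorem}

The lower bound in (a) combines (\ref{depoisson}) and (\ref{lower}). For
the upper bound, take a nearly optimal allocation in (\ref{star}) at
$n/(1+\delta)$ that is supported on finitely many modes. It defines an
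admissible diagonal $W$. Apply Theorem~\ref{thm:converse} and append the
remaining eigenvalues. Part (b) covers all spectra $\lambda_i\asymp i^{-r}$
with $r>1$, including the Ornstein--Uhlenbeck spectra of SH. It is proved
in Appendix~\ref{app:uniform}.

The candidate proposed by SH was the learning curve of their degenerate
scenario, minimized over the input probabilities $p_i$:
\begin{equation}\label{deg}
\inf_p\ \sum_i\lambda_i\,\E\,\frac{\sigma^2}{\sigma^2+n_i\lambda_i/p_i},
\qquad n_i\sim\text{Binomial}(n,p_i).
\end{equation}
This is not a lower bound, even up to constant factors. For $N$ equal
eigenvalues, the events $n_i=0$ and convexity show that it is at least
$(1-1/N)^n\tr\Lambda$. For odd $N\ge3$, however, trigonometric polynomials
of degree $(N-1)/2$ on the circle are determined by any $N$ distinct
values, and so have $\eps(N)\to0$ as $\sigma^2\to0$.

The candidate nevertheless has the right form. Let $X_m$ have the free
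Poisson law of rate $m$. This is the limiting eigenvalue distribution of
$Z\T Z/k$ for an $mk\times k$ standard Gaussian matrix $Z$ \citep{MP}. Its
transform $\gamma=\E(y+X_m)^{-1}$ is the positive root of
$1/\gamma=y+m/(1+\gamma)$. Eliminating $w$ from (\ref{fdef}) gives
$1/f=1/\lambda+sm/(m+sf)$. This is the same equation with $\gamma=sf/m$ and
$y=m/(s\lambda)$, so
\begin{equation}\label{free}
f(\lambda,m,s)=\E\,\frac{\lambda}{1+s\lambda X_m/m},
\end{equation}
where $X_m/m$ is read as $0$ for $m=0$. Thus \emph{$\eps_*$ is
(\ref{deg}) with each binomial variable replaced by a free Poisson
variable of the same mean}.

Finally, we remove the prior. Let $R_n(\phi)$ be the minimax mean squared
error, over all estimators, for learning a target $\sum_i\theta_i\phi_i$
with $\sum_ii^{2\alpha}\theta_i^2\le1$ from $n$ random examples. In the
white noise model the exact constant is due to \citet{Pin}. For a given
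random design, \citet{PWX} characterize the risk up to constant factors.
When $\sigma^2$ is of order $n^{-2\alpha}$, the number of relevant modes
is of order $n$, and the constraint (\ref{adm}) enters at leading order.

\begin{theorem}\label{thm:minimax}
Fix $\alpha,\zeta>0$ and let $\sigma^2=\zeta n^{-2\alpha}$. With the
infimum taken over all input distributions and orthonormal sequences
$\phi$,
\[
\lim_{n\to\infty}n^{2\alpha}\inf_\phi R_n(\phi)=
R_*:=\sup_\lambda\inf_m\int_0^\infty f(\lambda(t),m(t),1/\zeta)\,dt .
\]
Here $\lambda\ge0$ ranges over step functions of bounded support with
$\int t^{2\alpha}\lambda\le1$, and $m\ge0$ over functions with
$\int m\le1$.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. Replacing $f$ by its lower
bound $\lambda/(1+\lambda/\zeta)$ gives Pinsker's variational formula.
Unlike Pinsker's constant, $R_*$ stays bounded away from zero as
$\zeta\to0$, because $f\ge\lambda(1-m)_+$.

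\section{Conclusion}

For finite spectra and Poisson sample sizes, the mean-field equation for
the average posterior covariance holds as a matrix inequality once the
data set average is taken outside the fraction. This leads to the
condition (\ref{adm}), which describes all attainable covariances to the
accuracy of Theorem~\ref{thm:converse}. The optimal bound for any test
distribution, the answer to the question of SH and the minimax constant
all rest on this description.

The scenarios that approach the bound depend on $n$ and $\sigma^2$, and we
have not described which learning curves are attainable as whole functions
of $n$. For uniform covariance functions our optimality result is only
asymptotic. For stationary covariance functions with uniform inputs we
have the further bound (\ref{stationary}), but have not determined the
optimal one.

\appendix

\section{Analysis of the Gaussian mixture}
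\label{app:gordon}

We use the comparison theorem of \citet{Gor}, in the form given by
\citet{TOH}. Let the matrix $Z$ and the vectors $g,h$ have independent
standard Gaussian entries. For finite families of vectors $y_i$, $v_j$ and
numbers $c_{ij}$,
\begin{equation}\label{gordon}
P\Big\{\min_i\max_j\,(y_i\T Zv_j+c_{ij})<0\Big\}\le
2P\Big\{\min_i\max_j\,(|v_j|\,g\T y_i+|y_i|\,h\T v_j+c_{ij})<0\Big\}.
\end{equation}
Constants $c,K$ in this appendix depend only on $\delta$.

Fix a vector $a$ with $a\T G_Wa=1$. A rare input occurs with probability
at most $n'p_0\le Ke^{-cn}$, so we may work with the data from the $B$
bands alone. Let $N_b$ be the number of examples in band $b$; it is
Poisson or binomial with mean $n_b$. Given the $N_b$, we have
$\Gf=(A+S)^{-1}$ with
\[
S=\sum_bt_b^{-1}(sW_b)^{1/2}Z_b\T Z_b(sW_b)^{1/2},
\]
where the $Z_b$ are independent $N_b\times N$ standard Gaussian matrices.
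Put $\hat a=G_W^{1/2}a$ and $R_b=(sW_b)^{1/2}G_W^{1/2}$. Then
\[
|\hat a|=1,\qquad\tr R_b\T R_b=d_b\le n,\qquad
I-\sum_bR_b\T R_b=G_W^{1/2}AG_W^{1/2}\succ0 .
\]

For $\gamma>0$ let $F(\gamma)=a\T(A+S/\gamma)^{-1}a$, and define
\[
J(v,y)=2\hat a\T v-|v|^2+\sum_b\big(|R_bv|^2+\gamma t_b|y_b|^2
+2y_b\T Z_bR_bv\big).
\]
This quadratic function is strictly concave in $v$ and strictly convex in
$y$. Eliminating $y$ shows that
$F(\gamma)=\sup_v\inf_yJ=\inf_y\sup_vJ$.

Let $\tilde J$ be obtained from $J$ by replacing each $y_b\T Z_bR_bv$ with
$|R_bv|\,g_b\T y_b+|y_b|\,h_b\T v$. Here $g_b\sim\mathcal N(0,I_{N_b})$
and $h_b\sim\mathcal N(0,R_b\T R_b)$ are independent given the $N_b$.
Restrict $v$ and $y$ to finite sets and apply (\ref{gordon}) to one band
at a time, conditioning on the others. Let first the inner and then the
outer finite set increase to a countable dense set. Doing the same for
$-J$, with the roles of $v$ and $y$ exchanged, we obtain for all real $z$
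\begin{equation}\label{compare}
\begin{aligned}
P\{F(\gamma)<z\}&\le2^BP\{\inf_y\sup_v\tilde J\le z\},\\
P\{F(\gamma)>z\}&\le2^BP\{\sup_v\inf_y\tilde J\ge z\}.
\end{aligned}
\end{equation}

Both auxiliary problems are controlled by
\[
\Phi_\gamma(\mu)=\Big|\hat a+\sum_b\mu_bh_b\Big|^2
+\sum_b\mu_b^2(\gamma t_b-|g_b|^2),\qquad\mu\in\mathbb R^B .
\]
Given $y$, put $\mu_b=|y_b|$. Then
$|R_bv|^2+2|R_bv|g_b\T y_b\ge-\mu_b^2|g_b|^2$, and the choice
$v=\hat a+\sum_b\mu_bh_b$ gives $\tilde J\ge\Phi_\gamma(\mu)$. Given $v$
instead, choose $y_b=-|R_bv|\,g_b/|g_b|^2$ (on the event that all
$g_b\ne0$). The same inequality is now an equality, and completing the
square in $v$ gives $\tilde J\le\Phi_\gamma(\mu)$. Therefore
\begin{equation}\label{sandwich}
\inf_y\sup_v\tilde J\ge\inf_\mu\Phi_\gamma,\qquad
\sup_v\inf_y\tilde J\le\sup_\mu\Phi_\gamma .
\end{equation}

Let $\eta=\tau^2/4$. The variables $|h_b|^2-d_b$ and $h_b\T h_{b'}$,
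$b\ne b'$, are centred Gaussian quadratic forms with operator norm at most
$1$ and squared Frobenius norm at most $n$. The variables $\hat a\T h_b$
are centred Gaussians of variance at most $1$. Since $n_b\ge\tau^2n$, the
Bernstein and Chernoff inequalities show that the following two statements
hold with probability at least $1-Ke^{-cn}$:
\begin{itemize}
\item the Gram matrix of $\hat a,\,h_1/\sqrt{n_1},\dots,h_B/\sqrt{n_B}$ is
within $\eta$, in operator norm, of
$\operatorname{diag}(1,d_1/n_1,\dots,d_B/n_B)$;
\item $\big||g_b|^2-n_b\big|\le\eta n_b$ for all $b$.
\end{itemize}
Because $d_b+t_b=n_b$, on this event
\[
\Big|\Phi_\gamma(\mu)-1-(\gamma-1)\sum_b\mu_b^2t_b\Big|
\le\eta+2\eta\sum_b\mu_b^2n_b\le\eta+\tau\sum_b\mu_b^2t_b
\]
for all $\mu$, where the last step uses (\ref{sizes}). Hence
$\Phi_{1+\tau}\ge1-\eta$ and $\Phi_{1-\tau}\le1+\eta$ everywhere.

By (\ref{compare}) and (\ref{sandwich}), with probability at least
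$1-Ke^{-cn}$,
\[
1-\delta\le\frac{1-2\eta}{1+\tau}\le\frac{F(1+\tau)}{1+\tau}\le F(1)
\le\frac{F(1-\tau)}{1-\tau}\le\frac{1+2\eta}{1-\tau}\le1+\delta .
\]
Here $F(1)=a\T\Gf a$. On the exceptional event we use
$0\le a\T\Gf a\le a\T\Lambda a$. As $a\T\Lambda a\ge1$, averaging gives
$|a\T G'a-1|\le\delta+Ke^{-cn}a\T\Lambda a$. The vector $a$ was arbitrary
up to normalization, so Theorem~\ref{thm:converse} follows.

\section{Uniform covariance functions}
\label{app:uniform}

We prove Theorem~\ref{thm:tight}(b), with the normalization
$\tr\Lambda=1$ and with $0<\delta\le1/4$.

First we show that $\eps_*$ is insensitive to small relative changes in
$n$. Let $H(r,s)$ be the infimum of $\sum_if(\lambda_i,m_i,s)$ subject to
$\sum_im_i\le r$. It is convex in $r$ and at least
$\max\{\epsOV,T(\lceil r\rceil)\}$. Choosing $w_i=1/2$ for $i\le r/4$ and
$w_i=0$ otherwise gives
\[
H(r/2,s)\le2\epsOV+T(\lfloor r/4\rfloor)\le K_0H(r,s),
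\]
where $K_0$ depends only on the spectrum, by the doubling assumption.
Convexity yields $H((1-\delta)r,s)\le(1+2\delta K_0)H(r,s)$. From
(\ref{free}) we also have $H(r,(1-\delta)s)\le H(r,s)/(1-\delta)$. So
\begin{equation}\label{regular}
\eps_*((1-\delta)n)\le\frac{1+2\delta K_0}{1-\delta}\,\eps_*(n).
\end{equation}
Doubling also implies that $T(n)$, and hence $\eps_*(n)$, is bounded below
by a constant times a power of $n$. Exponentially small terms are thus
negligible, and part (a) gives $\eps_{\min}/\eps_*\to1$.

Next we convert an arbitrary scenario into a uniform one. Fix $k$ with
$T(k)\le\delta^2$ and put
\[
V(x)=\sum_{i>k}\lambda_i\phi_i(x)^2,\qquad
Q(x)=1+V(x)/\delta,\qquad z=1+2\delta .
\]
Then $\langle Q\rangle_x\le1+\delta$. A new input is a pair $(x,\xi)$.
The component $x$ has density $Q/z$ with respect to the old input
distribution, and the remaining mass, at least $\delta/z$, is placed on an
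extra point $\star$. The component $\xi$ is independent of $x$ and uniform
on $\{\pm1\}^k$.

For $i>k$ let $\tilde\phi_i=(z/Q)^{1/2}\phi_i$, with value $0$ at $\star$.
Then $\tilde V=\sum_{i>k}\lambda_i\tilde\phi_i^2$ is at most $z\delta<1$
and has mean $T(k)$. For $i\le k$ let $\tilde\phi_i=\varrho(x)\xi_i$,
where
\[
\varrho^2=\frac{1-\tilde V}{1-T(k)}\le2 .
\]
The $\tilde\phi_i$ are orthonormal and $\sum_i\lambda_i\tilde\phi_i^2=1$.
The new scenario is therefore uniform and has the same spectrum. We bound
its error at $\tilde n=\lceil(1+3\delta)n\rceil$ by that of a particular
estimator. Constants may now depend on $\delta$ and $k$.

By Hoeffding's inequality, the examples at $\star$ satisfy
$\sum_l\xi_l\xi_l\T\succeq(\delta n/2)I$ except with probability
$Ke^{-cn}$. In the exceptional case we estimate zero. Otherwise we
estimate $\theta_1,\dots,\theta_k$ from these examples by least squares.
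Since $\varrho(\star)\ge1$, the error $\Delta$ has mean square at most
$2k\sigma^2/(\delta n)$.

Subtract this fit from the other outputs. Apply to the residuals the
linear rule $\sum_la_ly_l$ that would be the posterior mean of
$(\theta_i)_{i>k}$ if the first $k$ modes were absent. The vectors $a_l$
depend only on the $x_l$, and in that reduced model the rule has an error
$\mathcal E\ge\sigma^2\sum_l|a_l|^2$. The residuals contain the additional
terms $\varrho(x_l)\xi_l\T\Delta$. The independent signs $\xi_l$ make these
uncorrelated with each other, with the target and with the noise. They
therefore add at most $4k\mathcal E/(\delta n)$ to the error.

To bound $\mathcal E$, keep each example with $x_l\ne\star$ independently
with probability $1/Q(x_l)$. The kept inputs are independent draws from
the old distribution, and their number is Binomial$(\tilde n,1/z)$. This
is at least $n$ except with probability $Ke^{-cn}$. Now consider the error
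of the reduced model, written with the old eigenfunctions, when example
$l$ has noise variance $\sigma^2/\pi_l$. It is a convex decreasing function
of the weights $\pi_l\ge0$. The weights $\pi_l=z/Q(x_l)$ give
$\mathcal E$. The kept sample corresponds to weights in $\{0,1\}$ with
conditional means $1/Q(x_l)$. Jensen's inequality thus gives
$\E\mathcal E\le\eps(n)+Ke^{-cn}$, where $\eps(n)$ refers to the old
scenario.

Taking the infimum over old scenarios,
\[
\eps_{\rm unif}(\tilde n)\le(1+K/n)\,\eps_{\min}(n)+K\sigma^2/n+Ke^{-cn}.
\]
For $\sigma^2\le1$ we have
$n\eps_*/\sigma^2\ge n\epsOV/\sigma^2\ge\sum_in\lambda_i/(1+n\lambda_i)$.
This diverges because the spectrum is infinite, so the term $K\sigma^2/n$
is negligible. Using (\ref{regular}) and letting $\delta\to0$ after
$n\to\infty$ completes the proof.

\section{The minimax constant}
\label{app:minimax}

By (\ref{free}), $f$ is concave and increasing in $\lambda$, vanishes at
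$\lambda=0$, decreases with $s$, and obeys
$f(t\lambda,m,s/t)=tf(\lambda,m,s)$. It is convex in $m$, so in the
definition of $R_*$ we may take $m$ constant on the steps of $\lambda$.

\emph{Lower bound.} By concavity it suffices to treat step functions with
$\int t^{2\alpha}\lambda<1$. Let $k=(1+\delta)n$ and take the Gaussian
prior with variances $\lambda_i=k^{-2\alpha-1}\lambda(i/k)$. By
Bernstein's inequality it gives exponentially small probability to the
complement of the ellipsoid. Any estimator can be projected onto the
ellipsoid without increasing its maximal risk, after which its loss is at
most $(1+|\theta|)^2$. Hence $R_n(\phi)$ is at least the Bayes error minus
an exponentially small term, uniformly in $\phi$. By (\ref{depoisson}) and
(\ref{lower}), the Bayes error is at least $\eps_*(k)$ minus another such
term. Since $k/\sigma^2\le k^{2\alpha+1}/\zeta$, scaling gives
\[
\liminf_{n\to\infty}k^{2\alpha}\eps_*(k)\ge
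\inf_m\int f(\lambda,m,1/\zeta)\,dt .
\]
Now let $\delta\to0$ and take the supremum over $\lambda$.

\emph{Upper bound.} Fix $0<h<1/4$ and put $k=(1-3h)n$. Then
$n/\sigma^2=k^{2\alpha+1}s_0$ with a constant $s_0\ge1/\zeta$. Let
$t_j=h(1+h)^j$ for $0\le j\le j_1$, where $t_{j_1}\ge1/h$. For $j\ge1$,
band $j$ consists of the indices in $(t_{j-1}k,t_jk]$, and we put
$d_j=t_j-t_{j-1}$. For $\theta$ in the ellipsoid, the numbers
$v_j=k^{2\alpha}d_j^{-1}\sum_{i\in\text{band }j}\theta_i^2$ lie in
\[
\mathcal V=\Big\{v\ge0:\ \sum_jd_jt_{j-1}^{2\alpha}v_j\le1\Big\}.
\]
The function $U(v,m)=\sum_jd_jf(v_j,m_j,s_0)$ is continuous, concave in
$v$ and convex in $m$. It has a saddle point $(v^*,m^*)$ on
$\mathcal V\times\{m\ge0:\sum_jd_jm_j\le1\}$. The step function with
values $v_j^*(1+h)^{-2\alpha}$ is allowed in the definition of $R_*$, so
$U(v^*,m^*)\le(1+h)^{2\alpha}R_*$.

Divide the indices into groups and give each group a probability $p$:
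\begin{itemize}
\item each band with $m_j^*>0$ has $p=(1-3h)d_jm_j^*$;
\item the indices $i\le hk$ have $p=2h$;
\item all other indices form one group, with the remaining probability.
\end{itemize}
An input selects one group according to these probabilities. The $\phi_i$
of that group are independent $\mathcal N(0,1/p)$ variables, and all
others vanish. This defines an orthonormal sequence.

In band $j$ use the posterior mean for the prior variance
$k^{-2\alpha-1}v_j^*$, or zero if $m_j^*=0$. Put
$Y_j=s_0X_{m_j^*}/m_j^*$. By rotation invariance and the
Marchenko--Pastur theorem, $k^{2\alpha}$ times the risk in this band
converges, uniformly over the ellipsoid, to
\[
d_j\,\E\,\frac{v_j+v_j^{*2}Y_j}{(1+v_j^*Y_j)^2}
=d_j\big[f(v_j^*,m_j^*,s_0)+(v_j-v_j^*)\,\partial_\lambda f(v_j^*,m_j^*,s_0)\big].
\]
The sum over $j$ is at most $U(v^*,m^*)$, because $v^*$ maximizes
$U(\cdot,m^*)$ on $\mathcal V$.

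For $i\le hk$ use least squares if the group has at least $3hn/2$
examples, and estimate zero in the exponentially unlikely case that it
does not. With $q$ coefficients and $r$ examples the least squares risk is
$2h\sigma^2q/(r-q-1)\le(4+o(1))h\sigma^2$. For $i>t_{j_1}k$ estimate zero,
at a cost of at most $(h/k)^{2\alpha}$. Altogether
\[
\limsup_{n\to\infty}n^{2\alpha}\inf_\phi R_n(\phi)\le
\frac{(1+h)^{2\alpha}R_*+h^{2\alpha}}{(1-3h)^{2\alpha}}+4h\zeta ,
\]
and $h\to0$ proves Theorem~\ref{thm:minimax}.

\end{document}
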